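# A Short Proof of Pursuit-Evasion Without Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Dworkin, Kearns and Nevmyvaka on no-regret learning against experts who take bounded steps in a convex region. The proof has two parts. One algebraic identity bounds the time needed to catch an expert. One estimate on the size of the leader's lead shows that, in most rounds, the leader has already been caught. No lazy coupling, count of switches or plane geometry is needed. With exponential perturbations we obtain the published bound with constant $c=4$. For the uniform grid in the original pseudocode, the same argument gives $c=6k$ with $k$ experts, and we show that this factor of $k$ is unavoidable.

## 1. Introduction

In prediction with expert advice, a learner can usually earn what an expert earns by copying its action. Dworkin, Kearns and Nevmyvaka (2014) studied a model in which this fails. Players take steps of length at most $\epsilon$ in a convex region of diameter $d$, and payoffs depend on position as well as action. In their trading application, a position is an inventory, and the learner must acquire an expert's inventory before it can share that expert's profits.

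Their algorithm, Pursuit-Evasion Without Regret (PEWR), selects a leading expert from randomly perturbed totals, chases it with a pursuit rule called SPHERES, and copies it after capture. Their main theorem concerns $k$ experts, $T$ rounds, payoffs in $[-b,b]$ and learning rate $\eta=1/\sqrt T$. It states that

$$\mathbb E P_a\ \ge\ P_e-\bigl(2b\log k+b^2c\,(d/\epsilon)^2\bigr)\sqrt T, \tag{1}$$

where $P_a$ and $P_e$ are the total payoffs of the algorithm and the best expert, and $c$ is a constant. The proof charges one chase to each change of leader. It rests on three imported results: a regret bound for Follow the Lazy Leader (FLL), a bound on how often FLL switches, and the capture time of SPHERES.

We prove (1) without importing anything. Our starting point is that *a large lead is an old lead*. If an expert is far enough ahead now, then it has been ahead for the length of a whole chase, so the algorithm already stands where it stands. It therefore suffices to bound the probability of a small lead at a single time. The length of a chase, in turn, comes from expanding one square.

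One point in the original needs correction. The $\log k$ guarantee it quotes belongs to exponential perturbations, whereas its pseudocode uses uniform ones, generated by a grid. We treat both. Section 4 contains the complete proof of (1), with an absolute constant, for exponential perturbations. Section 5 applies the same proof to the grid, where $c$ must depend on $k$.

## 2. Related Work

The model and the idea of chasing a perturbed leader are due to Dworkin et al. (2014). Emek et al. (2020) give a general reduction from stateful problems that admit a chasing procedure to learning with switching costs. Both arguments pay for pursuit one switch at a time.

Our probabilistic tools come from Kalai and Vempala (2005). They are the "be the leader" inequality and the use of memoryless noise, and we reprove both below. Kalai and Vempala already show that a perturbation drawn once gives low regret and few switches; see also Altschuler and Talwar (2018). Like Devroye et al. (2013), whose tool is the "lead pack", they control switches by asking whether a lead can be lost in the next round. We ask the same question backwards in time, over the length of a chase. A single estimate then pays for both prediction and pursuit.

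The pursuit rule is the lion's strategy of Sgall (2001), extended to $\mathbb R^n$ as SPHERES by Kopparty and Ravishankar (2005). Its usual analysis is a planar argument showing that the pursuer's squared distance from a center grows by at least $\epsilon^2$ per move. Beveridge and Cai (2015) build on that lemma to treat CAT(0) spaces. We track the *product* of the two players' distances from the center, which reduces the analysis to a rearrangement of the law of cosines. We have not seen this potential used elsewhere.

## 3. Preliminaries

Let $S\subset\mathbb R^n$ be convex with diameter $0<d<\infty$. The algorithm $a$ and the $k$ experts start at a common point $s^0\in S$. In round $t=1,\dots,T$, each expert $i$ moves a distance at most $\epsilon$ to a point $s(i)^t\in S$. The algorithm sees these moves and then moves to $s(a)^t$ under the same restrictions. Each player then receives a payoff in $[-b,b]$, determined by the round, its state and its move. The payoff functions and the experts' paths are arbitrary, but are fixed before play begins.

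Write $r_i^t$ for the payoff of expert $i$ in round $t$, and $P_i^t=r_i^1+\dots+r_i^t$, with $P_i^0=0$. Let $e$ be an expert with the largest final total, and put $P_e=P_e^T$. Logarithms are natural, and

$$\tau=\lceil (d/\epsilon)^2\rceil .$$

Three conventions are implicit in the original statement of (1). First, the guarantee is in expectation. Second, $\epsilon\le d$, since $c(d/\epsilon)^2$ stands for a number of pursuit steps; replacing $\epsilon$ by $\min(\epsilon,d)$ does not change the game. Third, (1) is not homogeneous in $b$ and so needs a normalization, which we take to be $b\ge1$.[^1] We use the last two conventions only to put our bounds in the form (1). The bounds themselves hold for all $b,\epsilon>0$.

## 4. Main Algorithm

We begin with pursuit. SPHERES requires a center $o$, and we make the usual choice for a bounded region: $o$ is the pursuer's position when the chase begins. Each time the evader moves to a point $y'$, the pursuer moves to the point of the segment $[o,y']$ that is closest to $y'$ among those it can reach. In particular, a pursuer standing on the evader copies its move.

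**Lemma 1.** *This rule is well defined and stays in $S$. From its $\tau$-th move onward, the pursuer ends every move at the evader's position.*

*Proof.* Take $o$ as the origin. Suppose the evader is at $y$ and the pursuer is at $\lambda y$, with $\lambda\in[0,1]$. Initially $\lambda=0$. When the evader steps to $y'$, the point $\lambda y'$ is within distance $\lambda\epsilon$ of the pursuer. So there is a largest $\lambda'\in[\lambda,1]$ for which $\lambda'y'$ is within reach. This point is the pursuer's new position, and it lies in $S$ by convexity. Since $\lambda$ never decreases, it suffices to show that it reaches $1$ within $\tau$ moves.

If $\lambda'<1$, then by maximality the pursuer has taken a full step. Put $\Phi=\lambda\|y\|^2$ and $\Phi'=\lambda'\|y'\|^2$. Expanding the squares gives

$$\epsilon^2=\|\lambda'y'-\lambda y\|^2=\lambda\lambda'\|y'-y\|^2+(\lambda'-\lambda)(\Phi'-\Phi).$$

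Hence $\Phi'-\Phi>\epsilon^2$, for otherwise the right side would be at most $\lambda\epsilon^2+(\lambda'-\lambda)\epsilon^2<\epsilon^2$. But $\Phi$ starts at $0$ and never exceeds $d^2\le\tau\epsilon^2$, so this cannot happen on each of the first $\tau$ moves. ∎

The learner gives each expert a random head start $z_i$, once, and always pursues the expert with the highest *score* $P_i^t+z_i$. Ties have probability zero.

**Algorithm 1** PEWR with exponential perturbations

> Draw independent exponential variables $z_1,\dots,z_k$ of mean $2b/\eta$.
>
> Let $l^t=\arg\max_i\,(P_i^t+z_i)$ denote the leader at time $t\ge0$.
>
> In each round $t=1,\dots,T$:
>
> 1. If $t=1$ or $l^{t-1}\ne l^{t-2}$, set the center $o$ to the current position.
> 2. Observe the experts' moves, and make one SPHERES move in pursuit of expert $l^{t-1}$.

**Theorem 1.** *For every $\eta>0$, Algorithm 1 satisfies*

$$\mathbb E P_a\ \ge\ P_e-2b\Bigl(\frac{\log k}{\eta}+\eta\tau T\Bigr).$$

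*In particular, for $\eta=1/\sqrt T$ its expected regret is at most $2b(\log k+\tau)\sqrt T$, and (1) holds with $c=4$.*

*Proof.* In round $t$ the highest score rises by at most $r^t_{l^t}$. It starts at $\max_i z_i$ and ends at $P_e+z_e$ or more, so

$$\sum_{t=1}^T r^t_{l^t}\ \ge\ P_e+z_e-\max_i z_i. \tag{2}$$

Call round $t$ *settled* if one expert leads at all times from $\max(0,t-\tau-1)$ to $t$. Before such a round, the algorithm has either accompanied that expert from the start or pursued it for at least $\tau$ moves. By Lemma 1 it makes the same move from the same state, and earns $r^t_{l^t}$. In any other round it earns at most $2b$ less. Therefore

$$P_e-\mathbb EP_a\ \le\ \mathbb E\bigl[\max_i z_i-z_e\bigr]+2b\sum_{t=1}^T\Pr[\text{round }t\text{ is not settled}]. \tag{3}$$

Let $\mu=2b/\eta$. The first term is at most $\mu\log k$, because $\mathbb Ez_e=\mu$ and

$$\mathbb E\max_i z_i\le\int_0^\infty\min\{1,k\exp(-x/\mu)\}\,dx=\mu(\log k+1).$$

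For the second term, note that the difference of two scores changes by at most $2b$ per round. So round $t$ is settled whenever some expert leads by more than $2b\tau$ at time $t-1$. Expert $i$ leads at that time by $z_i-v_i$, where $v_i=\max_{j\ne i}(P_j^{t-1}+z_j)-P_i^{t-1}$ is independent of $z_i$. Raising any threshold by $2b\tau$ multiplies the exponential tail probability by at least $\exp(-2b\tau/\mu)=\exp(-\eta\tau)$. Since exactly one expert leads,

$$\Pr[\text{round }t\text{ is settled}]\ \ge\ \sum_i\Pr[z_i>v_i+2b\tau]\ \ge\ \exp(-\eta\tau)\sum_i\Pr[z_i>v_i]\ =\ \exp(-\eta\tau).$$

Each probability in (3) is thus at most $\eta\tau$, which proves the bound. Finally, $2b\tau\le4b^2(d/\epsilon)^2$ when $b\ge1$ and $\epsilon\le d$. ∎

The bound is independent of the dimension, and it is linear in $b$ where (1) is quadratic. For $k\ge2$, the choice $\eta=\sqrt{\log k/(\tau T)}$ gives regret at most $4b\sqrt{\tau T\log k}$. This is the familiar rate for switching cost $\tau$ (Altschuler & Talwar, 2018), and it grows only linearly in $d/\epsilon$.

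## 5. Application: The Original Grid Algorithm

The pseudocode of Dworkin et al. computes scores differently. It draws independent uniform offsets $u_i\in[0,1/\eta)$. The score $g_i^t$ is the unique point of the grid $u_i+\eta^{-1}\mathbb Z$ in $[P_i^t,P_i^t+1/\eta)$, and $l^t=\arg\max_i g_i^t$. As printed, the algorithm pursues $l^t$ in round $t$, although only $l^{t-1}$ is known at that moment. The following result holds with either timing.

**Theorem 2.** *With grid scores and any $\eta>0$,*

$$\mathbb EP_a\ \ge\ P_e-\frac1{2\eta}-2k\eta b^2(\tau+1)T.$$

*For $k\ge2$ and $\eta=1/\sqrt T$, this gives (1) with $c=6k$. For this algorithm, (1) cannot hold with $c=o(k)$.*

*Proof.* At each time, the vector $(g_i^t-P_i^t)_i$ is uniform on $[0,1/\eta)^k$. So each $l^t$ has the distribution it would have under a single uniform perturbation $z$. Hence (2) holds in expectation, and (3) follows as before, with first term at most $1/(2\eta)$.

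Over the window that defines a settled round, the total of expert $i$ stays in a fixed interval of length at most $b(\tau+1)$. Its score is constant unless that interval contains one of its grid points, which has probability at most $\eta b(\tau+1)$. Each probability in (3) is therefore at most $k\eta b(\tau+1)$. This proves the bound, and (1) follows from $\tau+1\le3(d/\epsilon)^2$ and $1/2\le2b\log k$.

For the last claim, fix an integer $L\ge2$. Take $T=L^2$, $k=6L$, $S=[-1,1]$, $s^0=0$ and $b=\epsilon=1$. Half the experts move to $1$ and stay there, and the other half do the same at $-1$. In round 1, the move to $1$ pays $1$ and all other moves pay $0$. In round $t\ge2$, standing still at $s$ pays $(-1)^{t+1}s$ and moving pays $-1$. The totals of the two groups thus alternate between $(1,0)$ and $(0,1)$.

With probability at least $1-2(1-1/L)^{3L}>0.9$, each group contains an expert with $u_i<1$. Such an expert scores at least $L$ when its total is $1$, while every expert with total $0$ scores less than $L$. On this event the leader alternates between the two endpoints. The algorithm then begins each round $t\ge3$ at distance at least $1$ from its target, so it moves and earns $-1$. This gives $P_a\le4-T$ on the event, and hence $\mathbb EP_a\le4-0.8T$.

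Since $P_e=1$, the expected regret is at least $0.8L^2-3$. Comparing with (1) forces $c\ge k/30-O(\log k)$. ∎

## 6. Future Work

Lemma 1 catches even an evader who reacts to the pursuer, whereas the experts here follow paths fixed in advance. We do not know whether randomized pursuit can exploit this to improve the dependence on $d/\epsilon$ in every convex region. It would also be interesting to find an equally short proof of a high-probability bound, perhaps using the restarts of Altschuler and Talwar (2018).

[^1]: No algorithm satisfies (1) with a fixed $c$ as $b\to0$. Take $T=9$, $\epsilon=1$ and $S=[-9,9]$, and let two experts leave $0$ at full speed in opposite directions. Choose one by a fair coin before play. Pay $b$ for its state-action pair in each round and $-b$ for all others. With probability at least $1/2$, the algorithm misses that expert's first move and never catches up. Its expected regret is then at least $9b$, while (1) allows only $6b\log2+O(cb^2)$.
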